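\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\proj}{\mathcal{P}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\up}[1]{\lceil #1\rceil_2}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\nuc}[1]{\|#1\|_{\mathrm{nuc}}}

\title{Learning low-rank probability matrices in KL divergence:\\ near-optimal rates in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $d\times d$ probability matrix of nonnegative rank $r$ can be learned from $n$ samples with Kullback--Leibler (KL) risk $\tO(rd/n)$. The known estimator with this guarantee is the global optimum of a nonconvex likelihood. Known polynomial-time methods either need extra assumptions, such as a lower bound on the entries, or guarantee only the slow rate $\tO(\sqrt{rd/n})$.

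We close this gap, up to logarithmic factors, for every fixed nonnegative rank. Our estimator has KL risk at most $C_r\,d\log^7(nd)/n$, runs in time $C_r\,\poly(n,d)$, and needs no assumption on the entries or the factors. It averages rank-$r$ projections of submatrices of the data, which are chosen so that small entries are estimated away from the noise of large ones. For matrices of any ordinary rank $r$, a second polynomial-time estimator improves the slow rate to $\tO((rd/n)^{2/3})$. The results apply to latent class models, bigram smoothing, and topic models without anchor words.
\end{abstract}

\section{Introduction}

We study the estimation of a \emph{low-rank probability matrix}. The data are $n$ independent pairs drawn from an unknown distribution on $[d_1]\times[d_2]$ of the form
\begin{equation}\label{eq:model}
P=\sum_{l=1}^r u_lv_l^\top,\qquad u_l\in\R_+^{d_1},\quad v_l\in\R_+^{d_2}.
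\end{equation}
A matrix with such a factorization is said to have \emph{nonnegative rank} at most $r$. Equivalently, the two coordinates are independent given a hidden variable with $r$ values. Examples include the document--word distribution of a topic model \cite{hofmann}, low-rank bigram models \cite{foo}, and two consecutive outputs of a hidden Markov model \cite{hkkv}. We write $d=d_1+d_2$.

\paragraph{Loss functions and the statistical benchmark}
When such a model is used for prediction under the logarithmic loss, the excess risk of an estimate is a KL divergence. We work with it and with the squared Hellinger distance,
\[
\KL(P\|Q)=\sum_{i,j}P_{ij}\log\frac{P_{ij}}{Q_{ij}},\qquad h(P,Q)=\sum_{i,j}\big(\sqrt{P_{ij}}-\sqrt{Q_{ij}}\big)^2 .
\]
After a little smoothing, the two agree up to a logarithmic factor. The model contains every distribution supported on $r$ rows or on $r$ columns, so the minimax risk in either loss is at least of order $\min\{1,rd/n\}$.

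Falahatgar, Ohannessian and Orlitsky \cite{foo} studied the conditional form of this problem. They showed that the global maximizer of a penalized likelihood attains the benchmark up to logarithmic factors. Their algorithm, however, is only shown to reach a stationary point. This leaves open whether the rate can be attained efficiently.

\paragraph{Goal and challenges with small entries}
We want an estimator with two properties:
\begin{itemize}
\item its running time is polynomial in $n$ and $d$;
\item for each fixed $r$, its KL risk is $\tO(d/n)$ for \emph{every} $P$ of the form \eqref{eq:model}.
\end{itemize}
The obstacle is that both losses weight the squared error at $(i,j)$ by roughly $1/P_{ij}$. Spectral methods have $\ell_1$ error $\tO(\sqrt{rd/n})$, which is optimal. But an estimate with that error may place mass $\sqrt{rd/n}$ where $P$ is nearly zero, and then $h$ is of order $\sqrt{rd/n}$ too. Small entries must therefore be estimated more accurately than large ones. Their locations are unknown and cannot be read off the marginals. When $n\ll d_1d_2$, they cannot be read off individual counts either, since almost all counts are zero.

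\paragraph{Our algorithm and contributions}
Our method, \emph{averaged rectangle projection} (Algorithm \ref{alg}), alternates between locating the small entries and estimating them.
\begin{itemize}
\item Structurally, we cover the entries of each magnitude by submatrices that contain no much larger entry, with each row and column used only a few times. We show that a linear program finds a fractional version of this cover from a crude estimate.
\item Algorithmically, we average rank-$r$ projections over the cover. In expectation, each round replaces the error by its geometric mean with the target error. So $O(\log\log nd)$ rounds suffice, starting from zero (Theorem \ref{thm:main}).
\item Statistically, we obtain both properties above for joint distributions, conditional distributions and topic models (Section \ref{sec:cons}). For any ordinary rank, a two-stage variant attains $\tO((rd/n)^{2/3})$ (Theorem \ref{thm:rank}).
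\end{itemize}
The bound in Theorem \ref{thm:main} grows exponentially with $r$. We do not obtain $\tO(rd/n)$ uniformly over growing ranks.

\paragraph{Organization}
Section \ref{sec:related} reviews earlier work. Section \ref{sec:alg} describes the algorithms and states their guarantees in a Poisson model. Section \ref{sec:cons} transfers these to the usual sampling models, and Section \ref{sec:disc} lists open questions. All proofs are in the appendices.

\subsection{Related work and comparison}\label{sec:related}

\paragraph{Spectral methods}
Huang, Kakade, Kong and Valiant \cite{hkkv} learn probability matrices of constant rank in $\ell_1$ from $O(d)$ samples. Jain and Orlitsky \cite{jo} and Chhor, Klopp and Tsybakov \cite{ckt} attain the $\ell_1$ rate $\sqrt{rd/n}$, up to logarithms, in polynomial time. McRae and Davenport \cite{md} give Frobenius norm bounds for Poisson matrices. Inside each submatrix we group rows and columns by their empirical marginals, a device taken from \cite{hkkv,ckt}.

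\paragraph{Likelihood methods}
Nuclear norm penalization gives fast KL rates for composition matrices \cite{czl} and Markov chains \cite{zlwz}. These bounds depend on upper and lower bounds for the entries, and they deteriorate as the lower bound goes to zero. The bound in \cite{foo} has no such dependence, but it needs a global optimum.

\paragraph{Factor recovery}
Efficient estimators of the factors of a topic model are known under anchor word or anchor document assumptions, together with conditioning assumptions \cite{bbw,kpst}. In our setting the factors need not be identifiable, and we never estimate them.

\paragraph{Related techniques}
Musco, Musco and Woodruff \cite{mmw} analyze low-rank approximation under a known mask through partitions into rectangles. Xi, Yu and Chen \cite{xyc} complete each entry from a submatrix selected using the sampling probabilities. Our rectangles depend on the unknown matrix itself. Ding, Zhang and Chen \cite{dzc} average low-rank projections and periodically restore the structure of the iterate, at a cost that the contraction absorbs. Our iteration has the same pattern, but it does not use restricted strong convexity or smoothness. We also use the dyadic decomposition of dominance relations \cite{bentley}, threshold rounding of linear programs \cite{charikar}, and the standard analysis of greedy selection \cite{nww}.

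\paragraph{Comparison}
To our knowledge, the best previous polynomial-time guarantee in $h$ or KL over the whole model \eqref{eq:model} is $\tO(\min\{\sqrt{rd/n},\,d_1d_2/n\})$. The first term follows from the $\ell_1$ results, and the second ignores the rank. For fixed $r$, we reduce the number of samples needed for risk $\epsilon$ from $\tO(\min\{d/\epsilon^2,\,d_1d_2/\epsilon\})$ to the near-optimal $\tO(d/\epsilon)$. Table \ref{tab} summarizes the bounds.

\paragraph{Notation}
We assume $n\ge2$ and $1\le r\le\min\{d_1,d_2\}$, and we set
\[
L=\lceil\log_2(nd)\rceil,\qquad b=\lceil\log_2(3L+2)\rceil,\qquad \theta_0=2^{-2L}.
\]
For $x\ge0$, let $\up{x}$ be the smallest integer power of two that is at least $\max\{x,\theta_0\}$. Then $x\le\up{x}\le 2x+\theta_0$. A \emph{rectangle} is a set $R=I\times J$ of entries. For a matrix $A$, we write $A|_R$ for its submatrix on $R$, $A_i$ for its $i$th row, and $\|A\|_1$ for the sum of its absolute entries. We use $h$ for arbitrary nonnegative arrays, and note that $h(A,B)\le\|A-B\|_1$. The letter $C$ denotes a universal constant that may change between occurrences. The notation $\tO$ hides powers of $L$.

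\section{Algorithm and guarantees}\label{sec:alg}

In this section the unknown is a matrix $\Lambda\in\R_+^{d_1\times d_2}$ with $\|\Lambda\|_1\le n$. A \emph{copy} is a random matrix with independent Poisson entries and mean $\Lambda$. The algorithms use a few independent copies, which we later obtain by splitting the sample.

\subsection{Algorithm description}

Algorithm \ref{alg} has three ingredients: a projection on a rectangle, a quantization step, and a cover.

\paragraph{Projection on a rectangle}
Given a nonempty rectangle $R=I\times J$ and two copies $X,X'$, define
\begin{equation}\label{eq:w}
p_i=\frac{4L+\sum_{j\in J}X'_{ij}}{|J|},\qquad q_j=\frac{4L+\sum_{i\in I}X'_{ij}}{|I|},\qquad w_{ij}=\up{\max\{p_i,q_j\}} .
\end{equation}
For each value $w$ taken by these weights, let $R_w=\{i\in I:p_i\le w\}\times\{j\in J:q_j\le w\}$. Let $Y_w$ be the rank-$r$ truncated SVD of $X|_{R_w}$. The output $\proj_R$ is the matrix on $R$ whose $(i,j)$ entry is that of $Y_{w_{ij}}$, clipped to $[0,n]$.

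\paragraph{Quantization}
For $c\ge1$ and nonnegative arrays of the same shape, put
\[
\rho_c(A,B)=\|(A-cB)_+\|_1+\|(B-cA)_+\|_1 .
\]
This is the mass by which $A$ and $B$ fail to agree within a factor $c$. Given $A\in[0,n]^{d_1\times d_2}$, let $f(Z)=\sum_i\min_{z\in Z}\rho_{16}(A_i,A_z)$ for nonempty $Z\subseteq[d_1]$. Start from $Z=\{1\}$ and repeatedly add the new index that decreases $f$ the most. Stop after $2L(3L+1)^r$ additions, or when $Z=[d_1]$. The matrix $\mathrm{Quant}(A)$ is obtained by replacing each row $A_i$ with a row $A_z$, $z\in Z$, that attains the minimum.

\paragraph{Covers}
Fix the parameters $K=32$, $\kappa=12K^5r^2$ and $\omega=(3L+1)b^r$.

\begin{defn}\label{def:cover}
A \emph{cover} is a finite family $(t_k,x_k,y_k,z_k)_k$ with the following properties. Each \emph{envelope} $t_k\in\R^{d_2}$ has entries that are powers of two in $[\theta_0,2K^3rn]$. The weights $x_k\in\R_+^{d_1}$, $y_k\in\R_+^{d_2}$ and $z_k\in\R_+^{d_1\times d_2}$ satisfy
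\[
z_{kij}\le\min\{x_{ki},y_{kj}\}\quad\text{for all }k,i,j,\qquad \sum_kz_{kij}=1\quad\text{for all }i,j .
\]
The cover has \emph{loads} $(\omega_1,\omega_2)$ if $\sum_kx_{ki}\le\omega_1$ for all $i$ and $\sum_ky_{kj}\le\omega_2$ for all $j$. Its \emph{cost} on a matrix $G$ is
\[
\Phi(G)=\sum_{k,i,j}x_{ki}\,(KG_{ij}-t_{kj})_+\;+\;\sum_{k,i,j}z_{kij}\,(t_{kj}-\kappa G_{ij})_+ .
\]
\end{defn}

The first sum charges an envelope for lying below a row that uses it. The second charges it for lying far above an entry assigned to it. We build a cover from $G$ in one of two ways.
\begin{itemize}
\item \textbf{Option I.} Use one envelope $t_{kj}=\up{K^3(g_{1j}+\dots+g_{rj})}$ for each $r$-tuple $k=(g_1,\dots,g_r)$ of row vectors occurring in $G$, with repetitions allowed. Choose $x,y,z$ to minimize $\Phi(G)$ subject to loads $(\omega,L\omega)$. This is a linear program.
\item \textbf{Option II.} Use one envelope $t_{kj}=\up{Kg_{kj}}$ for each distinct row vector $g_k$ of $G$. Set $y_{kj}=1$ and $z_{kij}=x_{ki}=\mathbf 1\{G_i=g_k\}$.
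\end{itemize}

\begin{algorithm}[t]
\caption{Averaged rectangle projection}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} rank $r$, mass bound $n$, and independent copies. Set $A^0=0$.
\FOR{$s=0,1,\dots,b-1$}
\STATE \textbf{Quantization step:} $G=\mathrm{Quant}(A^s)$.
\STATE \textbf{Covering step:} build a cover from $G$ by Option I or Option II.
\STATE \textbf{Projection step:} take two fresh copies. For each $k$ and $\xi>0$, split the rectangle $\{i:x_{ki}\ge\xi\}\times\{j:y_{kj}\ge\xi\}$ into pieces $R$ according to the value of $t_{kj}$. Let $D^{k,\xi}$ equal $\proj_R$ on each piece.
\STATE \textbf{Averaging step:} $A^{s+1}_{ij}=\sum_k\int_0^{z_{kij}}D^{k,\xi}_{ij}\,d\xi$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For each $k$, at most $d$ different nonempty rectangles occur as $\xi$ varies. So the integral in the averaging step is a finite sum.

\paragraph{The role of the cover}
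The analysis rests on one inequality (Lemma \ref{lem:band}). For every $S\subseteq R=I\times J$, every $t>0$ and every $\eta\in(0,1]$,
\begin{equation}\label{eq:band}
\E\sum_{(i,j)\in S}\Big(\sqrt{(\proj_R)_{ij}}-\sqrt{\Lambda_{ij}}\Big)^2\le\frac{CrL^2(|I|+|J|)}{\eta}+\eta\sum_{R}(\Lambda_{ij}-t)_++\sum_{S}(\eta t-\Lambda_{ij})_+ .
\end{equation}
The first term is the parametric error, and the loads keep its total at $\tO(d/\eta)$ for fixed $r$. The other two terms vanish if $\Lambda\le t$ on $R$ and $\Lambda\ge\eta t$ on $S$. A cover built from an inexact estimate violates these conditions, but the violations are discounted by the factor $\eta$. This is why the new estimate improves on the one that chose the rectangles.

\paragraph{The role of averaging and quantization}
The loss $h$ is convex in each argument, so averaging lets us use a fractional cover at no extra cost. The average need not have low rank. Quantization replaces it by a matrix with few distinct rows, which keeps the number of envelopes small. It loses a constant factor, and the discount in \eqref{eq:band} absorbs that loss.

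\subsection{Convergence guarantee}

\begin{thm}\label{thm:main}
Suppose that $\Lambda$ has nonnegative rank at most $r$ and $\|\Lambda\|_1\le n$. Let
\[
\chi=r^2\,b^{2r}L^5\quad\text{for Option I},\qquad \chi=r^3(3L+1)^rL^3\quad\text{for Option II}.
\]
The iterates of Algorithm \ref{alg} satisfy
\[
\E\,h(A^s,\Lambda)\le C\chi d\cdot n^{2^{-s}}\quad(0\le s\le b),\qquad\text{and in particular}\qquad \E\,h(A^b,\Lambda)\le C\chi d .
\]
The running time is $2^{O(r^2\log 2r)}\poly(n,d)$ for Option I and $\poly(n,d)$ for Option II. The degrees of these polynomials do not depend on $r$.\footnote{Finite precision suffices. The proofs need only a matrix $Y_w$ of rank at most $r$ whose operator norm error is within $1$ of the best possible. Rounding each iterate down to a multiple of $\theta_0$ changes an error $h$ to at most $2h+2$. The maximization in Theorem \ref{thm:rank} is needed only to additive accuracy $1$. These changes affect only the constants.}
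\end{thm}

\paragraph{Interpretation of Theorem \ref{thm:main}}
The trivial estimate has error up to $n$. The final error is the dimension $d$ times an overhead $\chi$. Since $b=O(\log\log nd)$, Option I has $\chi\le C_rL^6$, where the power of the logarithm does not depend on the rank. Option II is polynomial time for every rank, and its overhead is $(nd)^{o(1)}$ whenever $r=o(L/\log L)$. Neither bound involves the smallest entry, a singular value, or an incoherence parameter.

\subsection{Guarantee for ordinary rank}

The covers above rely on nonnegative factors. Without them, one projection still confines $\Lambda$ to a small convex set, over which we can maximize the likelihood.

Compute $w_{ij}$, $R_w$ and $Y_w$ for the full rectangle $R=[d_1]\times[d_2]$. For a sufficiently large universal constant $C_0$, let
\[
\mathcal C=\Big\{A\in[0,n]^{d_1\times d_2}:\ \nuc{A|_{R_w}-Y_w}\le C_0r\sqrt{wdL}\ \text{ for all }w\Big\}.
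\]
Set $\gamma=\min\{1,(rdL^2/n)^{2/3}\}$ and $F_{ij}=\gamma w_{ij}+L/d$. Let $Z$ be a third copy plus an independent Poisson matrix with mean $F$. Define
\begin{equation}\label{eq:mle}
\widehat A\in\arg\max_{A\in\mathcal C}\ \ell(A),\qquad \ell(A)=\sum_{i,j}\big[Z_{ij}\log(A_{ij}+F_{ij})-A_{ij}\big],
\end{equation}
with $\widehat A=0$ if $\mathcal C$ is empty. This is a convex program of polynomial size.

\begin{thm}\label{thm:rank}
Suppose that $\Lambda\ge0$ has ordinary rank at most $r$ and $\|\Lambda\|_1\le n$. Then
\[
\E\,h(\widehat A,\Lambda)\le C\big(n^{1/3}(rdL^2)^{2/3}+rdL^2\big).
\]
\end{thm}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Model & KL risk & Running time\\
\midrule
Penalized likelihood \cite{foo} & nonnegative rank & $\tO(rd/n)$ & no polynomial bound known\\
Spectral \cite{jo} & ordinary rank & $\tO((rd/n)^{1/2})$ & $\poly(n,d)$\\
Algorithm \ref{alg}, Option I & nonnegative rank & $\tO(r^2b^{2r}d/n)$ & $2^{O(r^2\log 2r)}\poly(n,d)$\\
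Algorithm \ref{alg}, Option II & nonnegative rank & $\tO(r^3(3L+1)^rd/n)$ & $\poly(n,d)$\\
Estimator \eqref{eq:mle} & ordinary rank & $\tO((rd/n)^{2/3})$ & $\poly(n,d)$\\
\bottomrule
\end{tabular}
\caption{Guarantees that need no lower bound on the entries, for $n\ge rd$. The spectral rate is the one implied by the $\ell_1$ bound after smoothing.}\label{tab}
\end{table}

\section{Consequences for learning distributions}\label{sec:cons}

We now return to probability matrices. Let $\varepsilon_n$ denote one of
\begin{equation}\label{eq:eps}
\text{(a)}\quad \frac{b\chi d}{n},\qquad\qquad\text{(b)}\quad\Big(\frac{rdL^2}{n}\Big)^{2/3}+\frac{rdL^2}{n}.
\end{equation}
In case (a), ``rank'' below means nonnegative rank, and $\chi$ and the running time are those of either option in Theorem \ref{thm:main}. In case (b), it means ordinary rank, and the running time is $\poly(n,d)$.

\subsection{Joint distributions and bigram smoothing}

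\paragraph{Problem setup}
We observe $n$ independent pairs from $P$. Let $\pi$ be the marginal of the first coordinate, which we call the context. In bigram smoothing the target is the conditional matrix $P(\cdot\mid\cdot)$, and each context is weighted by its probability. If the conditional matrix has rank at most $r$, then so does $P$, whatever $\pi$ is.

\paragraph{Theoretical guarantees}
One estimator serves both the joint and the conditional problem.

\begin{cor}\label{cor:joint}
There is an estimator $\widehat P$ such that, for every $P$ of rank at most $r$,
\[
\E\,h(\widehat P,P)\le C\varepsilon_n,\qquad
\E\sum_i\pi_i\,\KL\big(P(\cdot\mid i)\,\|\,\widehat P(\cdot\mid i)\big)\le\E\,\KL(P\|\widehat P)\le CL\varepsilon_n .
\]
\end{cor}

\paragraph{Interpretation of Corollary \ref{cor:joint}}
With Option I, the KL risk is at most $Cr^2b^{2r+1}L^6d/n\le C_rL^7d/n$. For fixed $r$, this matches both the minimax lower bound and the guarantee for the global optimum in \cite{foo}, up to logarithmic factors.

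\subsection{Topic models}

\paragraph{Problem setup}
There are $d_1$ documents with fixed lengths $n_1,\dots,n_{d_1}$, and $n=\sum_in_i$. Document $i$ consists of independent words drawn from a distribution $P_i$ on $[d_2]$, and the documents are independent. If every $P_i$ is a mixture of the same $r$ topics, the matrix with rows $P_i$ has nonnegative rank at most $r$.

\paragraph{Theoretical guarantees}
We measure the excess logarithmic loss per word.

\begin{cor}\label{cor:topic}
If the matrix with rows $P_i$ has rank at most $r$, there are estimators $\widehat P_i$ with
\[
\E\sum_i\frac{n_i}{n}\,\KL(P_i\|\widehat P_i)\le CL\varepsilon_n .
\]
\end{cor}

\paragraph{Interpretation of Corollary \ref{cor:topic}}
For a fixed number of topics, the risk is $\tO((d_1+d_2)/n)$. The topics may overlap arbitrarily, be nearly collinear, or have very different frequencies.

\section{Discussion}\label{sec:disc}

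For every fixed nonnegative rank, the minimax KL rate can be attained in polynomial time, up to logarithmic factors that we have not optimized. Three questions remain.
\begin{itemize}
\item \textbf{Dependence on the rank.} Is an overhead that is superpolynomial in $r$ unavoidable for efficient estimators with rate $d/n$?
\item \textbf{Ordinary rank.} Can the exponent $2/3$ be raised to $1$ for every fixed ordinary rank? Lemma \ref{lem:rect} uses the nonnegativity of the factors in an essential way.
\item \textbf{Misspecification and dependence.} Our proofs assume exact low rank and fresh samples in each round. An oracle inequality, or a version for a single Markov trajectory without mixing assumptions, would need a more robust projection step.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{bentley} J. L. Bentley. Multidimensional divide-and-conquer. \emph{Communications of the ACM}, 1980.
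\bibitem{bbw} X. Bing, F. Bunea, and M. Wegkamp. A fast algorithm with minimax optimal guarantees for topic models with an unknown number of topics. arXiv:1805.06837.
\bibitem{czl} Y. Cao, A. Zhang, and H. Li. Multisample estimation of bacterial composition matrices in metagenomics data. \emph{Biometrika}, 2020.
\bibitem{charikar} M. Charikar. Greedy approximation algorithms for finding dense components in a graph. \emph{APPROX}, 2000.
\bibitem{ckt} J. Chhor, O. Klopp, and A. Tsybakov. Generalized multi-view model: Adaptive density estimation under low-rank constraints. arXiv:2404.17209.
\bibitem{dzc} L. Ding, Y. Zhang, and Y. Chen. Low-rank matrix recovery with non-quadratic loss: projected gradient method and regularity projection oracle. arXiv:2008.13777.
\bibitem{foo} M. Falahatgar, M. I. Ohannessian, and A. Orlitsky. Near-optimal smoothing of structured conditional probability matrices. \emph{NeurIPS}, 2016.
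\bibitem{hofmann} T. Hofmann. Probabilistic latent semantic indexing. \emph{SIGIR}, 1999.
\bibitem{hkkv} Q. Huang, S. M. Kakade, W. Kong, and G. Valiant. Recovering structured probability matrices. \emph{ITCS}, 2018.
\bibitem{jo} A. Jain and A. Orlitsky. Linear-sample learning of low-rank distributions. \emph{NeurIPS}, 2020.
\bibitem{kpst} O. Klopp, M. Panov, S. Sigalla, and A. Tsybakov. Assigning topics to documents by successive projections. arXiv:2107.03684.
\bibitem{md} A. D. McRae and M. A. Davenport. Low-rank matrix completion and denoising under Poisson noise. \emph{Information and Inference}, 2021.
\bibitem{mz} R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{JMLR}, 2003.
\bibitem{mmw} C. Musco, C. Musco, and D. P. Woodruff. Simple heuristics yield provable algorithms for masked low-rank approximation. \emph{ITCS}, 2021.
\bibitem{nww} G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Mathematical Programming}, 1978.
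\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 2012.
\bibitem{vdg} S. van de Geer. \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.
\bibitem{xyc} X. Xi, C. L. Yu, and Y. Chen. Entry-specific bounds for low-rank matrix completion under highly non-uniform sampling. \emph{ISIT}, 2023.
\bibitem{zlwz} Z. Zhu, X. Li, M. Wang, and A. Zhang. Learning Markov models via low-rank optimization. \emph{Operations Research}, 2022.
\end{thebibliography}

\appendix

\section{Proofs and lemmas for Section \ref{sec:alg}}

\subsection{Lemmas for the rectangle projection}

In this subsection, $\Lambda\ge0$ has ordinary rank at most $r$ and $\|\Lambda\|_1\le n$. We fix a nonempty rectangle $R=I\times J$ and write $m=|I|+|J|$.

\begin{lem}\label{lem:bern}
Let $Z_{ij}$ be independent Poisson variables with means $\mu_{ij}$, indexed by a rectangle in $[d_1]\times[d_2]$. Let $\Xi_{ij}=c_{ij}(Z_{ij}-\mu_{ij})$, where the $c_{ij}$ are deterministic and $|c_{ij}|\le c$. Suppose all row and column sums of $(c_{ij}^2\mu_{ij})$ are at most $\sigma^2$. Then $\op{\Xi}^2\le C(\sigma^2L+c^2L^2)$, both in expectation and with probability at least $1-2^{-4L}$.
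\end{lem}

\begin{proof}
We use the matrix Bernstein inequality \cite[Theorem 1.6]{tropp}. It concerns independent centered matrices $W_a$ of size at most $d_1\times d_2$ with $\op{W_a}\le c$. If both $\sum_a\E W_aW_a^\top$ and $\sum_a\E W_a^\top W_a$ have norm at most $\sigma^2$, then
\[
\Prob\Big(\Big\|\sum_aW_a\Big\|_{\mathrm{op}}>x\Big)\le d\exp\Big(-\frac{x^2}{2\sigma^2+2cx/3}\Big).
\]
Replace each $Z_{ij}$ by a sum of $N$ independent Bernoulli variables with mean $\mu_{ij}/N$. Each centered Bernoulli variable contributes a matrix with one nonzero entry. The two variance matrices are then diagonal, with entries at most $\sigma^2$. Letting $N\to\infty$ gives the same tail bound for $\Xi$. Both claims follow, since $\log d\le L$.
\end{proof}

\begin{lem}\label{lem:weights}
There is an event determined by $X'$, of probability at least $1-2m2^{-4L}$, on which the following hold.
\begin{enumerate}
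\item[(i)] The weights $w_{ij}$ take at most $CL$ values.
\item[(ii)] For each such value $w$, we have $wm\ge L$, and all row and column sums of $\Lambda|_{R_w}$ are at most $2wm$.
\item[(iii)] For every $t\ge0$, $\sum_R(w_{ij}-4t)_+\le 8\sum_R(\Lambda_{ij}-t)_++16Lm$.
\end{enumerate}
\end{lem}

\begin{proof}
A Poisson variable $N$ with mean $\mu$ has $\E2^N=e^{\mu}$ and $\E2^{-N}=e^{-\mu/2}$. By Markov's inequality,
\[
\mu/2\le N+4L\le2\mu+8L
\]
except with probability $2\cdot2^{-4L}$. Take the event that this holds for all $m$ row and column sums of $X'|_R$.

On this event $4L/d\le w_{ij}\le4n+16L$, which gives (i). Each value $w$ is at least $4L/|J|$. A row $i$ of $R_w$ satisfies $\sum_{j\in J}\Lambda_{ij}\le2p_i|J|\le2wm$, and columns are similar. This gives (ii).

For (iii), let $a_i=\sum_{j\in J}(\Lambda_{ij}-t)_+$ and $a'_j=\sum_{i\in I}(\Lambda_{ij}-t)_+$. Then $p_i\le2t+(2a_i+8L)/|J|$, and similarly for $q_j$. Since $w_{ij}\le2\max\{p_i,q_j\}$,
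\[
(w_{ij}-4t)_+\le\frac{4a_i+16L}{|J|}+\frac{4a'_j+16L}{|I|}.
\]
Summing over $R$ proves (iii).
\end{proof}

The matrix $\Lambda|_{R_w}$ has rank at most $r$, and $Y_w$ is a best approximation of that rank in operator norm. Therefore
\begin{equation}\label{eq:svd}
\mathrm{rank}(Y_w-\Lambda|_{R_w})\le2r,\qquad \op{Y_w-\Lambda|_{R_w}}\le2\op{(X-\Lambda)|_{R_w}} .
\end{equation}

\begin{lem}\label{lem:band}
Inequality \eqref{eq:band} holds for every fixed $S\subseteq R$, $t>0$ and $\eta\in(0,1]$.
\end{lem}

\begin{proof}
The loss is always at most $nd^2\le2^{2L}$. So the complement of the event in Lemma \ref{lem:weights} contributes at most $m$ to the expectation.

Now condition on a value of $X'$ in that event. By \eqref{eq:svd}, Lemma \ref{lem:bern} and Lemma \ref{lem:weights}(ii),
\[
\E\fro{Y_w-\Lambda|_{R_w}}^2\le8r\cdot C(wmL+L^2)\le CrwmL .
\]
Clipping to $[0,n]$ does not increase any entrywise error. Dividing by $w$ and summing over its at most $CL$ values gives
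\begin{equation}\label{eq:chisq}
\E\sum_R\frac{((\proj_R)_{ij}-\Lambda_{ij})^2}{w_{ij}}\le CrmL^2 .
\end{equation}

Next, for all $a,\lambda\ge0$ and $c>0$,
\begin{equation}\label{eq:scalar}
(\sqrt a-\sqrt\lambda)^2\le\frac{2(a-\lambda)^2}{c}+(c-\lambda)_+ .
\end{equation}
Indeed, if $\lambda\ge c/2$, the left side is at most $(a-\lambda)^2/\lambda$. Otherwise it is at most $|a-\lambda|\le(a-\lambda)^2/(2c)+c/2$, and $c/2\le c-\lambda$.

Apply \eqref{eq:scalar} to each entry of $S$ with $c=\eta w_{ij}/8$, and note that
\[
(\eta w_{ij}/8-\Lambda_{ij})_+\le(\eta t-\Lambda_{ij})_++\tfrac{\eta}{8}(w_{ij}-4t)_+ .
\]
By \eqref{eq:chisq} and Lemma \ref{lem:weights}(iii), the conditional expectation of the loss on $S$ is at most
\[
\frac{CrmL^2}{\eta}+\sum_S(\eta t-\Lambda_{ij})_++\eta\sum_R(\Lambda_{ij}-t)_++2\eta Lm .
\]
The first term absorbs the last, as well as the contribution of the complementary event.
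\end{proof}

\subsection{Lemmas for quantization and covers}

In this subsection, $\Lambda=\sum_{l=1}^ru_lv_l^\top$ has nonnegative factors. We normalize them so that each $v_l$ is a probability vector. Then $v_{lj}\le1$ and $u_{li}\le n$. Let $\Theta=\{2^{-2L},2^{-2L+1},\dots,2^L\}$. This set has $3L+1$ elements and contains every $\up{u_{li}}$ and every $\up{\Lambda_{ij}}$.

\begin{lem}\label{lem:quant}
For every $A\in[0,n]^{d_1\times d_2}$, the matrix $G=\mathrm{Quant}(A)$ satisfies $\rho_K(G,\Lambda)\le96\,h(A,\Lambda)+34$.
\end{lem}

\begin{proof}
Write $h=h(A,\Lambda)$. The identity $2(\sqrt a-\sqrt\lambda)^2-(a-2\lambda)=(\sqrt a-2\sqrt\lambda)^2$ and its mirror image give $\rho_2(A,\Lambda)\le2h$. The inequality $(x-cc'z)_+\le(x-cy)_++c(y-c'z)_+$ and its mirror image give
\begin{equation}\label{eq:tri}
\rho_{cc'}(U,W)\le c'\rho_c(U,V)+c\,\rho_{c'}(V,W).
\end{equation}

Let $\bar\Lambda_{ij}=\sum_l\up{u_{li}}v_{lj}$. This matrix has at most $B=(3L+1)^r$ distinct rows, and $\rho_2(\Lambda,\bar\Lambda)\le rd_1\theta_0\le1$. By \eqref{eq:tri}, $\rho_4(A,\bar\Lambda)\le4h+2$.

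In each class of equal rows of $\bar\Lambda$, pick an index $z$ minimizing $\rho_4(A_z,\bar\Lambda_z)$. Let $Z^*$ be the set of these indices. For $i$ in the class of $z$, \eqref{eq:tri} gives $\rho_{16}(A_i,A_z)\le8\rho_4(A_i,\bar\Lambda_i)$. Hence $f(Z^*)\le32h+16$.

For any nonempty $Z$, comparing the terms of $f$ row by row shows that
\[
f(Z)-f(Z^*)\le\sum_{z\in Z^*}\big(f(Z)-f(Z\cup\{z\})\big).
\]
So each greedy addition multiplies $(f(Z)-f(Z^*))_+$ by at most $1-1/B$. Initially $f\le nd_1d_2\le2^{2L}$. After $2LB$ additions we therefore have $f(Z)\le f(Z^*)+1$. The same holds if $Z=[d_1]$, since then $f(Z)=0$.

Thus $\rho_{16}(G,A)\le32h+17$. A last use of \eqref{eq:tri} gives $\rho_{32}(G,\Lambda)\le2(32h+17)+32h$.
\end{proof}

\begin{lem}\label{lem:rect}
For each $\theta\in\Theta$ there is a family $\mathcal R_\theta$ of pairwise disjoint rectangles such that:
\begin{enumerate}
\item[(i)] every entry with $\Lambda_{ij}\le\theta$ lies in one of them;
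\item[(ii)] $\Lambda_{ij}\le3r\theta$ on each of them;
\item[(iii)] every row and every column meets at most $b^r$ of them.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Omega$ be the set of entries with $\up{u_{li}}v_{lj}\le3\theta$ for all $l$. On $\Omega$ we have $\Lambda_{ij}\le3r\theta$. If $\Lambda_{ij}\le\theta$, then each term $u_{li}v_{lj}$ is at most $\theta$, so $\up{u_{li}}v_{lj}\le2\theta+\theta_0\le3\theta$ and $(i,j)\in\Omega$. It remains to partition $\Omega$ into rectangles satisfying (iii).

Let $\alpha_{li}$ be the number of elements of $\Theta$ smaller than $\up{u_{li}}$. Let $\beta_{lj}$ be the number of $\tau\in\Theta$ with $\tau v_{lj}\le3\theta$. Then $(i,j)\in\Omega$ exactly when $\alpha_{li}<\beta_{lj}$ for all $l$.

These integers lie in $\{0,\dots,3L+1\}$, so we can write them with $b$ bits. We have $\alpha<\beta$ exactly when there is a string $\varsigma$ such that $\alpha$ begins with $\varsigma0$ and $\beta$ begins with $\varsigma1$, and this string is unique. Hence $\Omega$ is the disjoint union, over tuples $(\varsigma_1,\dots,\varsigma_r)$, of the rectangles
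\[
\{i:\alpha_{li}\text{ begins with }\varsigma_l0\text{ for all }l\}\times\{j:\beta_{lj}\text{ begins with }\varsigma_l1\text{ for all }l\}.
\]
For a given row or column, each $\varsigma_l$ is determined by its length, which has $b$ possible values. This proves (iii).
\end{proof}

The rectangles in Lemma \ref{lem:rect} depend on the unknown factors. The next lemma shows that envelopes built from $G$ alone can stand in for them.

\begin{lem}\label{lem:lp}
For every $G\in[0,n]^{d_1\times d_2}$, the linear program in Option I is feasible, and its value is at most $Cr\omega\,(\rho_K(G,\Lambda)+1)$.
\end{lem}

\begin{proof}
Let $\Delta=(G-K\Lambda)_++(\Lambda-KG)_+$. Then $\|\Delta\|_1=\rho_K(G,\Lambda)$, and entrywise
\begin{equation}\label{eq:delta}
G\le K\Lambda+\Delta,\qquad\Lambda\le KG+\Delta .
\end{equation}
Write $\delta_i=\|\Delta_i\|_1$ for the error in row $i$.

\emph{Grouping the rows.} Fix $\theta\in\Theta$ and $I\times J\in\mathcal R_\theta$. Sort $I$ by decreasing $\delta_i$. For $g\ge0$, let $I_g$ consist of the rows in positions $2^g,\dots,2^{g+1}-1$. At most $L$ of these groups are nonempty, and we keep only those. For $g\ge1$ we have $|I_g|\le2|I_{g-1}|$, and every error in $I_g$ is at most every error in $I_{g-1}$. Since $|I_0|=1$,
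\begin{equation}\label{eq:groups}
\sum_g|I_g|\max_{i\in I_g}\delta_i\le3\sum_{i\in I}\delta_i .
\end{equation}

\emph{An envelope for each group.} For each $l$, choose $i_l\in I_g$ maximizing $u_{li}$ over $I_g$. For every $i\in I_g$ and every $j\in[d_2]$,
\begin{equation}\label{eq:dom}
\Lambda_{ij}\le\sum_lu_{li_l}v_{lj}\le\sum_l\Lambda_{i_lj}.
\end{equation}
Associate with the group the tuple $k=(G_{i_1},\dots,G_{i_r})$. Put $e_j=\sum_l\Delta_{i_lj}$, so that $\|e\|_1\le r\max_{i\in I_g}\delta_i$.

\emph{A feasible point.} Start with $x=y=z=0$. For every $\theta$, every rectangle $I\times J\in\mathcal R_\theta$, and every group $I_g$ with its tuple $k$, do the following:
\begin{itemize}
\item add $1$ to $x_{ki}$ for $i\in I_g$, and add $1$ to $y_{kj}$ for $j\in J$;
\item add $1$ to $z_{kij}$ for those $(i,j)\in I_g\times J$ with $\up{\Lambda_{ij}}=\theta$. We say these entries are \emph{assigned} to the group.
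\end{itemize}
Clearly $z_{kij}\le\min\{x_{ki},y_{kj}\}$. By Lemma \ref{lem:rect}(i) and disjointness, each entry is assigned exactly once. By Lemma \ref{lem:rect}(iii), each row is used at most $|\Theta|b^r=\omega$ times and each column at most $L\omega$ times. So the point is feasible.

\emph{The first cost term.} For $i\in I_g$ and any $j$, \eqref{eq:delta} and \eqref{eq:dom} give
\[
KG_{ij}\le K^2\sum_l\Lambda_{i_lj}+K\Delta_{ij}\le K^3\sum_lG_{i_lj}+K^2e_j+K\Delta_{ij}\le t_{kj}+K^2e_j+K\Delta_{ij}.
\]
So the group contributes at most $K^2|I_g|\,\|e\|_1+K\sum_{i\in I_g}\delta_i$. By \eqref{eq:groups}, the rectangle $I\times J$ contributes at most $Cr\sum_{i\in I}\delta_i$. Each row meets at most $\omega$ rectangles over all $\theta$, so the total is at most $Cr\omega\|\Delta\|_1$.

\emph{The second cost term.} Let $(i,j)$ be assigned to the group. Each $(i_l,j)$ lies in $I\times J$, so $\Lambda_{i_lj}\le3r\theta$. Hence
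\[
t_{kj}\le\theta_0+2K^3\sum_lG_{i_lj}\le\theta_0+6K^4r^2\theta+2K^3e_j .
\]
Moreover, $\theta=\up{\Lambda_{ij}}\le\theta_0+2KG_{ij}+2\Delta_{ij}$. Since $\kappa=12K^5r^2$,
\[
(t_{kj}-\kappa G_{ij})_+\le Cr^2(\theta_0+\Delta_{ij})+Ce_j .
\]
The first part sums over all entries to at most $Cr^2(1+\|\Delta\|_1)$. The second contributes at most $C|I_g|\,\|e\|_1$ per group, and so at most $Cr\omega\|\Delta\|_1$ in total, as above. The lemma follows because $r\le\omega$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
\emph{One round.} Condition on $A^s$. This fixes $G$ and the cover, and the two fresh copies are independent of both. Let $(\omega_1,\omega_2)$ be the loads, and let $\Delta$ be as in \eqref{eq:delta}.

Since $\sum_kz_{kij}=1$, each $A^{s+1}_{ij}$ is an average of values $D^{k,\xi}_{ij}$, and it lies in $[0,n]$. The map $a\mapsto(\sqrt a-\sqrt\lambda)^2$ is convex, so
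\[
h(A^{s+1},\Lambda)\le\sum_k\int_0^\infty\sum_{(i,j):\,z_{kij}\ge\xi}\Big(\sqrt{D^{k,\xi}_{ij}}-\sqrt{\Lambda_{ij}}\Big)^2d\xi .
\]
The inner sum runs over a subset of $I\times J$, where $I=\{i:x_{ki}\ge\xi\}$ and $J=\{j:y_{kj}\ge\xi\}$. An envelope takes at most $CL$ values. So the pieces of $I\times J$ have at most $CL|I|+|J|$ rows and columns in total.

Apply Lemma \ref{lem:band} to each piece, with $t$ equal to the value of the envelope on it, and integrate over $\xi$. For every $\eta\in(0,1]$ we obtain
\begin{align*}
\E[h(A^{s+1},\Lambda)\mid A^s]\le{}&\frac{CrL^2(L\omega_1+\omega_2)d}{\eta}\\
&+\eta\sum_{k,i,j}x_{ki}(\Lambda_{ij}-t_{kj})_++\sum_{k,i,j}z_{kij}(\eta t_{kj}-\Lambda_{ij})_+ .
\end{align*}
Now let $\eta\le1/(K\kappa)$. By \eqref{eq:delta},
\begin{align*}
(\Lambda_{ij}-t_{kj})_+&\le(KG_{ij}-t_{kj})_++\Delta_{ij},\\
(\eta t_{kj}-\Lambda_{ij})_+&\le\eta(t_{kj}-\kappa K\Lambda_{ij})_+\le\eta(t_{kj}-\kappa G_{ij})_++\eta\kappa\Delta_{ij}.
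\end{align*}
Therefore
\begin{equation}\label{eq:onestep}
\E[h(A^{s+1},\Lambda)\mid A^s]\le\frac{CrL^2(L\omega_1+\omega_2)d}{\eta}+\eta\Big(\Phi(G)+(\omega_1+\kappa)\rho_K(G,\Lambda)\Big).
\end{equation}

\emph{The two options.} In Option I the loads are $(\omega,L\omega)$, and Lemma \ref{lem:lp} bounds $\Phi(G)$. In Option II the loads are $(1,M)$, where $M=2L(3L+1)^r+1$ bounds the number of distinct rows of $G$. There the first cost term is zero, and the second is at most $d_1d_2\theta_0\le1$ because $\kappa\ge2K$.

Write $H_s=\E\,h(A^s,\Lambda)$. Combining \eqref{eq:onestep} with Lemma \ref{lem:quant} and taking expectations gives
\begin{equation}\label{eq:rec}
H_{s+1}\le\frac{\Gamma}{\eta}+\eta\phi\,(H_s+1)\qquad\text{for all }0<\eta\le1/\phi .
\end{equation}
Here $(\Gamma,\phi)=(CrL^3\omega d,\ Cr\omega)$ for Option I, and $(\Gamma,\phi)=(CrL^2Md,\ Cr^2)$ for Option II. The constants are taken large enough that $\phi\ge K\kappa$ and $\Gamma\ge1$. In both cases $H_*:=9\Gamma\phi$ satisfies $1\le H_*\le C\chi d$.

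\emph{Solving the recursion.} Let $a_s=\max\{1,H_s/H_*\}$, so that $H_s+1\le2a_sH_*$. The algorithm does not depend on $\eta$, so we may take $\eta=1/(3\phi\sqrt{a_s})$ in \eqref{eq:rec}. This gives
\[
H_{s+1}\le\tfrac13\sqrt{a_s}\,H_*+\tfrac23\sqrt{a_s}\,H_* ,
\]
and hence $a_{s+1}\le\sqrt{a_s}$. Since $H_0=\|\Lambda\|_1\le n$, we get $H_s\le H_*\,n^{2^{-s}}$. Finally, $2^b\ge\log_2n$, so $n^{2^{-b}}\le2$.

\emph{Running time.} Quantization makes at most $d_1$ greedy additions. Each envelope requires $O(dL^2)$ truncated SVDs. Option II has at most $d_1$ envelopes. Option I has at most $M^r=L^{O(r^2)}$ envelopes, and its linear program has $O(M^rd^2)$ variables and constraints. Its running time is therefore $L^{O(r^2)}\poly(n,d)$. The stated bound follows from $L^q\le q!\,e^L$ and $e^L\le(2nd)^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rank}}

\begin{proof}
\emph{Localization.} Apply Lemma \ref{lem:weights} with $m=d$, and then apply Lemma \ref{lem:bern} and \eqref{eq:svd} to each $R_w$. A matrix of rank $2r$ has nuclear norm at most $2r$ times its operator norm. So for $C_0$ large enough, the conclusions of Lemma \ref{lem:weights} hold and $\Lambda\in\mathcal C$, except with probability $C(d+L)2^{-4L}$. The loss is at most $2^{2L}$, so the exceptional event contributes at most $C$.

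Condition on $X,X'$ outside this event. Lemma \ref{lem:weights}(iii) with $t=0$ gives $\|F\|_1\le C(\gamma n+Ld)$.

\emph{The basic inequality.} We use the midpoint argument for convex models \cite{vdg}. Let $\mu=\Lambda+F$ be the mean of $Z$. Put $\widehat\mu=\widehat A+F$ and $\bar\mu=(\mu+\widehat\mu)/2$. For an entry $e$ and $a\ge0$, define
\[
\varphi_e(a)=\log\Big(1+\frac{a-\Lambda_e}{2\mu_e}\Big).
\]
Its derivative is $1/(2\mu_e+a-\Lambda_e)$, which lies in $(0,1/\mu_e]$. By concavity and optimality, $\ell((\widehat A+\Lambda)/2)\ge\ell(\Lambda)$. Rearranging this gives
\[
\sum_e\Big(\mu_e\log\frac{\mu_e}{\bar\mu_e}-\mu_e+\bar\mu_e\Big)\le\sum_e(Z_e-\mu_e)\varphi_e(\widehat A_e).
\]
The left side is at least $h(\mu,\bar\mu)$, by $\log x\le2(\sqrt x-1)$ applied to $x=\bar\mu_e/\mu_e$. Also $|\sqrt{\bar\mu_e}-\sqrt{\mu_e}|\ge\frac14|\sqrt{\widehat\mu_e}-\sqrt{\mu_e}|$. Thus
\[
h(\widehat\mu,\mu)\le16\sup_{A\in\mathcal C}\sum_e(Z_e-\mu_e)\varphi_e(A_e).
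\]

\emph{The noise term.} Let $\sigma_e$ be independent random signs. We use the following form of the contraction principle \cite{mz}. If $|f_e(A)-f_e(A')|\le|g_e(A)-g_e(A')|$ for all $e,A,A'$, then $\E\sup_A\sum_e\sigma_ef_e(A)\le\E\sup_A\sum_e\sigma_eg_e(A)$. Symmetrizing, and then applying this conditionally on $Z$, yields
\[
\E\,h(\widehat\mu,\mu)\le32\,\E\sup_{A\in\mathcal C}\sum_e\sigma_e\frac{Z_e-\mu_e}{\mu_e}(A_e-\Lambda_e)\le C\sum_wr\sqrt{wdL}\ \E\op{\Xi_w}.
\]
Here $\Xi_w$ is the matrix on $R_w$ that equals $\sigma_e(Z_e-\mu_e)/\mu_e$ where $w_e=w$ and zero elsewhere. The second step uses $\nuc{(A-\Lambda)|_{R_w}}\le2C_0r\sqrt{wdL}$.

On the support of $\Xi_w$ we have $\mu_e\ge F_w:=\gamma w+L/d$. Apply Lemma \ref{lem:bern} conditionally on the signs, with $c=1/F_w$ and variance bound $d/F_w$. Since $F_w\ge L/d$,
\[
\E\op{\Xi_w}\le C\Big(\sqrt{dL/F_w}+L/F_w\Big)\le C\sqrt{dL/(\gamma w)} .
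\]
There are at most $CL$ values of $w$, so $\E\,h(\widehat\mu,\mu)\le CrdL^2/\sqrt\gamma$.

\emph{Conclusion.} The triangle inequality for $\sqrt h$ gives $h(\widehat A,\Lambda)\le3h(\widehat\mu,\mu)+6\|F\|_1$. Hence $\E\,h(\widehat A,\Lambda)\le C(rdL^2/\sqrt\gamma+\gamma n+Ld)$. Substituting the value of $\gamma$ proves the theorem.
\end{proof}

\section{Lemmas and proofs for Section \ref{sec:cons}}

\begin{lem}\label{lem:onecopy}
In either case of \eqref{eq:eps}, let $\Lambda$ have rank at most $r$ and $\|\Lambda\|_1\le n$. From a single copy one can compute $\widehat\Lambda\ge0$ with $\E\,h(\widehat\Lambda,\Lambda)\le Cn\varepsilon_n$.
\end{lem}

\begin{proof}
Let $N=2b$ in case (a) and $N=3$ in case (b). Send each count to one of $N$ matrices, independently and uniformly. This gives $N$ independent copies with mean $\Lambda/N$. Apply Theorem \ref{thm:main} or Theorem \ref{thm:rank}, and multiply the output by $N$. The claim follows from $h(NA,\Lambda)=N\,h(A,\Lambda/N)$.
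\end{proof}

\begin{lem}\label{lem:smooth}
Let $p$ be a probability vector with $N\le d^2$ coordinates, and let $q\in\R^N_+$. Add $1/(nN)$ to every coordinate of $q$ to obtain $\tilde q$, and set $\widehat p=\tilde q/\|\tilde q\|_1$. Then
\[
h(\widehat p,p)\le8\big(h(q,p)+1/n\big),\qquad\KL(p\|\widehat p)\le CL\big(h(q,p)+1/n\big).
\]
\end{lem}

\begin{proof}
First, $h(\tilde q,p)\le2h(q,p)+2/n$. The vector $\sqrt{\widehat p}$ is the unit vector nearest to $\sqrt{\tilde q}$, and $\sqrt p$ is a unit vector. Hence $h(\widehat p,p)\le4h(\tilde q,p)$, which proves the first bound.

For the second, $\log\|\tilde q\|_1\le\|\tilde q\|_1-1$ gives
\[
\KL(p\|\widehat p)\le\sum_e\Big(p_e\log\frac{p_e}{\tilde q_e}-p_e+\tilde q_e\Big).
\]
For all $x\ge0$ we have $x\log x-x+1\le C(1+(\log x)_+)(\sqrt x-1)^2$. This is because the ratio of the two sides extends continuously to $[0,\infty)$ and has a finite limit at infinity. Apply it with $x=p_e/\tilde q_e\le nN\le2^{2L}$. The sum is then at most $CL\,h(\tilde q,p)$.
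\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:joint}]
Draw an independent Poisson variable $N$ with mean $n/2$. Then $\Prob(N>n)\le e^{n/2}2^{-n}\le e^{-n/6}$. If $N>n$, output the uniform distribution. This case adds at most $C/n$ to the Hellinger risk and $CL/n$ to the KL risk.

For the analysis, extend the sample to an infinite i.i.d.\ sequence. The counts of its first $N$ pairs form a copy with mean $\Lambda=nP/2$, and they are observed whenever $N\le n$. Lemma \ref{lem:onecopy} gives $\widehat\Lambda$ with $\E\,h(2\widehat\Lambda/n,P)\le C\varepsilon_n$. When $N\le n$, output the smoothed version of $2\widehat\Lambda/n$ from Lemma \ref{lem:smooth}. The bounds for the joint distribution follow. The bound for the conditional distributions is the chain rule for KL divergence.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:topic}]
Call a document short if $n_i<12L$, and long otherwise. Use the uniform distribution for short documents. They contribute at most $12L^2d_1/n\le CL\varepsilon_n$ to the risk.

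For each long document, draw an independent Poisson variable $N_i$ with mean $n_i/2$. The probability that some $N_i$ exceeds $n_i$ is at most $d_1e^{-2L}\le1/n$. In that case use uniform distributions throughout, which adds at most $L/n$ to the risk.

Otherwise, keep the first $N_i$ words of each long document. As in the previous proof, the counts agree on this event with a copy whose mean has rows $\Lambda_i=n_iP_i/2$ for long documents and zero rows for short ones. This matrix has rank at most $r$ and mass at most $n$. Let $\widehat\Lambda$ be the estimate from Lemma \ref{lem:onecopy}, and put $Q_i=2\widehat\Lambda_i/n_i$. Then
\[
\sum_{i\text{ long}}\frac{n_i}{n}\,h(Q_i,P_i)\le\frac2n\,h(\widehat\Lambda,\Lambda).
\]
Smooth each $Q_i$ by Lemma \ref{lem:smooth} and take expectations to finish the proof.
\end{proof}

\end{document}
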